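# TURNING POINTS AND CRITICAL BANDWIDTH OF THE KERNEL ESTIMATOR OF A GENERALIZED FAILURE RATE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\gamma_n(x;c)=f_n(x)/gG^{-1}\hat F_n(x)$ be the kernel estimator, with bandwidth $c$, of the generalized failure rate function relative to a distribution $G$ with density $g$. We ask when more smoothing is certain to simplify the graph of $\gamma_n$, and how much smoothing makes it monotone. Suppose that the kernel is smooth with mean zero and that $g$ is smooth and positive on its interval of support. We show that the number of turning points of $\gamma_n$ is finite and nonincreasing in $c$ for every sample if and only if the kernel is normal and $\log g$ is a polynomial of degree at most two. In particular, the normal kernel estimator of the ordinary failure rate has a critical bandwidth $c_n^*$, above which it is nondecreasing on the whole line. For standard exponential data, $(c_n^*)^2/\log n$ converges in distribution to $1/\{2(1-\rho)\}$, where $\rho$ is the largest zero in $(\frac12,1)$ of the zeta function of a Poisson process. Limit laws in terms of the same zero are obtained for two classes of life distributions with increasing failure rate, which include the Weibull and gamma laws of shape greater than one.

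*AMS subject classifications.* Primary 62G05, Secondary 62N05, 60G70, 35K05.

*Key words and phrases:* Generalized failure rate function; kernel estimate; turning points; critical bandwidth; heat equation; Poisson zeta function.

---

**1. Introduction.** Let $F$ and $G$ be distribution functions with densities $f$ and $g$. The *generalized failure rate function* $\gamma=f/gG^{-1}F$ is the derivative of $G^{-1}F$. It equals $f$ when $G$ is uniform on $(0,1)$, and it is the failure rate $f/(1-F)$ when $G$ is standard exponential. Much of its interest lies in its shape, since it is nondecreasing when $F$ precedes $G$ in the convex ordering of van Zwet (1964).

Given observations $X_1,\dots,X_n$, a kernel density $K$ and a bandwidth $c>0$, Cheng (1979) studied the estimator

$$\gamma_n(x;c)=\frac{f_n(x)}{gG^{-1}\hat F_n(x)},\qquad f_n(x)=\frac1{nc}\sum_{i=1}^nK\Big(\frac{x-X_i}{c}\Big),\qquad \hat F_n(x)=\int_{-\infty}^xf_n .$$

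Uniform consistency on the sets $\{gG^{-1}F>\delta\}$, asymptotic normality and a Berry–Esseen rate were obtained there. Because the denominator is smoothed along with the numerator, $\gamma_n$ is itself the generalized failure rate of a distribution, namely $\hat F_n$. This suggests two questions about its shape. For which $K$ and $G$ can an increase of the bandwidth never add turning points? And how large a bandwidth removes them all?

For uniform $G$ the first question is classical. Silverman (1981) showed that the number of modes of a normal kernel density estimate is nonincreasing in $c$. The scale-space theorems of Babaud et al. (1986) and Yuille and Poggio (1986) single out the normal kernel, and Hall, Minnotte and Zhang (2004) describe how other kernels fail. For other $G$ the estimator is nonlinear in the empirical distribution, and the results known to us concern only the case of no turning points. Barlow, Marshall and Proschan (1963) proved that convolution preserves the increasing failure rate (IFR) property. Ishige, Salani and Takatsu (2022, Theorem 1.6) characterized the transforms $G^{-1}$ for which concavity of $G^{-1}(u)$ is preserved by the Dirichlet heat flow, the essential condition being concavity of $(\log g)'$. See also Ishige, Petitt and Salani (2026).

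Theorem 1 answers the first question for smooth $K$ and $g$. The kernel must be normal and $\log g$ must be at most quadratic, and these two conditions suffice. Thus Silverman's theorem extends to the exponential and normal references, with any number of turning points. It fails for the logistic, lognormal and nonexponential Weibull references.

The closest work on the second question is that of Hall and Van Keilegom (2005). They increase the bandwidth, from a conventional value of order $n^{-1/5}$, until the failure rate estimate is monotone on a fixed compact interval. For compactly supported kernels they show that the order remains $n^{-1/5}$ if $\gamma'>0$ there, and becomes $n^{-1/7}$ if $\gamma'$ has a single nondegenerate zero. In the analogous problem for densities, tail effects are customarily excluded by assumption (Mammen, Marron and Fisher (1992)).

We take the normal kernel and exponential $G$, and find the limit law of the smallest bandwidth $c_n^*$ for which $\hat F_n$ is IFR on the whole line. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process, and let $\rho$ be the largest zero in $(\frac12,1)$ of the analytic continuation of $\sum_j\Gamma_j^{-s}$. This random function was studied by Södergren (2013) as a limit of Epstein zeta functions. Theorem 2 gives, for example,

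$$\frac{c_n^*}{\sqrt{\log n}}\ \xrightarrow{d}\ \frac1{\sqrt{2(1-\rho)}}\qquad\text{and}\qquad \frac{c_n^*}{\sqrt{\log\log n}}\ \xrightarrow{d}\ \frac{2}{1-\rho}.$$

The first limit holds for standard exponential data, and the second for unit scale gamma data of any shape greater than one. In the second case the failure rate is strictly increasing, and still the bandwidth needed to reproduce this property tends to infinity.

Section 2 treats the first question and Section 3 the second. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $\phi_c(x)=c^{-1}\phi(x/c)$. The letters $C$ and $\eta$ denote positive constants which may change from line to line.

**2. On monotonicity in the bandwidth.** In this section a sample is any finite list of real numbers. We impose the following conditions:

(A1) $g$ is positive and of class $C^3$ on an interval $(\alpha,\beta)$, $-\infty\le\alpha<\beta\le\infty$, and vanishes off it;

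(A2) $K$ is a density of class $C^3$, $\int zK(z)\,dz=0$, and $\int(1+|z|)|K^{(j)}(z)|\,dz<\infty$ for $0\le j\le3$.

Put $\psi=\log g$. Let $T_n(c)$ be the number of sign changes of $\gamma_n'(\cdot\,;c)$ on the interval $\{0<\hat F_n<1\}$.

Let $\mathbb K$ be the distribution function of $K$, and let $\mathcal U$ be the class of finite sums

$$u(x,c)=p_0+\sum_{j\ge1}p_j\,\mathbb K\big((x-s_j)/c\big),\qquad p_j\ge0,\quad \sum_{j\ge0}p_j\le1 .$$

Wherever $0<u<1$, set $v=G^{-1}(u)$ and $w=v_{xx}$. For $u=\hat F_n$ we have $\gamma_n=v_x$ and $\gamma_n'=w$.

We say that a continuous function $h(x,c)$ has a *birth* if there is a rectangle $[x_1,x_2]\times[c_1,c_2]$ in its domain with the following property: $h$ has one strict sign on the three sides $x=x_1$, $x=x_2$, $c=c_1$, and takes the opposite sign somewhere in the rectangle. A birth persists under uniformly small perturbations.

LEMMA 1. (i) *If $h$ is $C^2$ near $(0,1)$, and $h=h_x=0$ and $h_{xx}h_c<0$ at that point, then $h$ has a birth.*

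(ii) *If $w$ has a birth for some $u\in\mathcal U$, then there is a sample for which $T_n$ is not both finite and nonincreasing.*

PROOF. (i) We may suppose that $h_{xx}>0$ and $h_c<0$ near $(0,1)$. Then $h(x,1)>0$ for small $x\ne0$. Hence $h(x,c)>0$ for small $x$ when $c$ is slightly less than $1$, while $h(0,c)<0$ when $c$ is slightly greater than $1$. A sufficiently flat rectangle about $(0,1)$ has the required property.

(ii) Place $\lfloor np_0\rfloor$ observations at $-n$, place $\lfloor np_j\rfloor$ at each $s_j$, and place the rest at $n$. Then $\hat F_n,f_n,f_n'$ converge to $u,u_x,u_{xx}$ uniformly on the rectangle. So $\gamma_n'$ has a birth for some sample, say with $\gamma_n'>0$ on the three sides.

Let $b$ be the infimum of those $c\in[c_1,c_2]$ for which $\gamma_n'(\cdot\,;c)$ takes a negative value in $[x_1,x_2]$. Then $\gamma_n'(\cdot\,;b)\ge0$ on $[x_1,x_2]$. Suppose that $T_n(b)<\infty$. Choose finitely many points at which $\gamma_n'(\cdot\,;b)$ is nonzero and exhibits $T_n(b)$ sign changes. We may include $x_1$ and $x_2$ and omit all points between them.

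These signs persist for $c$ near $b$. For some $c>b$ arbitrarily near $b$, there is also a negative value between $x_1$ and $x_2$. Thus $T_n(c)\ge T_n(b)+2$. □

LEMMA 2. *Let $K=\phi$ and let $\psi$ be a polynomial of degree at most two. Fix a sample and $0<c_1<c_2$. Either $\gamma_n'\equiv0$, or there is an $R$ such that $\gamma_n'(x;c)\ne0$ for $|x|\ge R$ and $c_1\le c\le c_2$. If $G$ is exponential, then $\gamma_n'>0$ for large $x$.*

PROOF. By reflection it is enough to let $x\to+\infty$. Let the largest observation $X_{(n)}$ have multiplicity $j$, and put $z=(x-X_{(n)})/c$. Up to factors $1+O(e^{-\eta z})$, uniformly for $c\in[c_1,c_2]$,

$$1-\hat F_n=\frac jn\bar\Phi(z),\qquad f_n=\frac j{nc}\phi(z),\qquad f_n'=-\frac j{nc^2}z\phi(z).$$

Also

$$c\gamma_n'/\gamma_n=cf_n'/f_n-c\psi'(v)\gamma_n .\tag{1}$$

Write $\mu=\phi/\bar\Phi$. There are three cases.

If $\beta<\infty$, then $\psi$ and $\psi'$ are bounded near $\beta$. So $\gamma_n\to0$ and (1) tends to $-\infty$.

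If $\beta=\infty$ and $\psi$ is linear, then $-\psi'(v)\gamma_n=f_n/(1-\hat F_n)$. So (1) equals $\mu(z)-z+O(ze^{-\eta z})\sim1/z$.

In the remaining case $\beta=\infty$ and $\psi$ is strictly concave. An increasing affine change of variable in $G$ only multiplies $\gamma_n$ by a constant, so we may take $g=\phi/m$ on $(\alpha,\infty)$, with $0<m\le1$. Then $\bar\Phi(v)=m(1-\hat F_n)$ and $g(v)=\mu(v)(1-\hat F_n)$. With $q(z)=z/\mu(z)$, expression (1) equals

$$\mu(z)\{q(v)-q(z)\}+O(ze^{-\eta z}).$$

The expansion of Mills' ratio gives $q'(z)\sim2z^{-3}$. If $mj<n$, then $v-z\sim z^{-1}\log(n/mj)$, so (1) is asymptotic to $2z^{-3}\log(n/mj)>0$. If $mj=n$, then $G$ is normal, all the observations coincide, and $\gamma_n$ is constant in $x$. □

THEOREM 1. *Assume (A1) and (A2). Then $T_n(c)$ is finite and nonincreasing in $c>0$, for every $n$ and every sample, if and only if $K$ is a normal density and $\log g$ is a polynomial of degree at most two on $(\alpha,\beta)$.*

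PROOF. For a normal kernel we may rescale $c$ so that $K=\phi$. With $t=c^2$, every $u\in\mathcal U$ then satisfies $2u_t=u_{xx}$, and therefore $2v_t=v_{xx}+\psi'(v)v_x^2$. Differentiating twice in $x$ gives

$$2w_t=w_{xx}+2\psi'(v)v_x\,w_x+\{5\psi''(v)v_x^2+2\psi'(v)w\}\,w+\psi'''(v)v_x^4 .\tag{2}$$

*Sufficiency.* We use Sturm's theorem (see Matano (1982) and Angenent (1988)). Let $w$ solve $2w_t=w_{xx}+b_1w_x+b_0w$ on $[-R,R]\times[t_1,t_2]$, with smooth coefficients, and let $w\neq0$ at $x=\pm R$. Then the number of sign changes of $w(\cdot,t)$ is nonincreasing in $t$.

When $\psi'''=0$, equation (2) has this form, and Lemma 2 supplies $R$ unless $w\equiv0$. The number $T_n(c)$ is finite because $w$ is analytic in $x$ and has no zeros outside $[-R,R]$.

*Necessity.* We need an elementary fact. Let $\mathbf k:\mathbb R\to\mathbb R^4$ be continuous and integrable, with linearly independent components. Then $\int\mathbf k$ is interior to the convex cone generated by the values of $\mathbf k$. Otherwise there would be a vector $\mathbf a\ne0$ with $\mathbf a\cdot\mathbf k\ge0$ everywhere and $\mathbf a\cdot\int\mathbf k\le0$, which forces $\mathbf a\cdot\mathbf k\equiv0$.

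We first show that $K$ is normal, following the idea of Yuille and Poggio (1986). Take $\mathbf k=(K',K'',K''',(zK)'')$, which has integral zero. Suppose that its components are independent. Then the cone is all of $\mathbb R^4$, so $\sum p_j\mathbf k(-s_j)=(0,0,1,1)$ for some $s_j$ and $p_j\ge0$. The function

$$h(x,c)=\sum p_jc^{-2}K'\big((x-s_j)/c\big)$$

has $(h,h_x,h_{xx},h_c)=(0,0,1,-1)$ at $(0,1)$, and so it has a birth. For $u=\frac12+\epsilon\sum p_j\mathbb K((x-s_j)/c)$, the ratio $w/\epsilon$ converges locally uniformly to $h/gG^{-1}(\frac12)$ as $\epsilon\downarrow0$. Thus $w$ has a birth, contrary to Lemma 1(ii).

The components of $\mathbf k$ are therefore dependent. In terms of the characteristic function $\chi$ of $K$, this says that

$$a_0\,\xi\chi'(\xi)=(a_1+ia_2\xi+a_3\xi^2)\chi(\xi),$$

with real coefficients not all zero. Since $\chi(0)=1$, we have $a_0\ne0$ and $a_1=0$. Since $\chi'(0)=0$, we have $a_2=0$. Hence $\chi(\xi)=\exp(a_3\xi^2/2a_0)$, and $K$ is normal.

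Now let $K=\phi$, and suppose that $\psi'''(y)\neq0$ for some $y$. Consider

$$V(x)=y+\epsilon x-\psi'''(y)\epsilon^4x^4/48 .$$

The first four derivatives of $G(V(x))$ at $0$ form a vector $\epsilon g(y)\{(1,0,0,0)+O(\epsilon)\}$. Apply the elementary fact to $\mathbf k=(\phi,\phi',\phi'',\phi''')$, whose integral is $(1,0,0,0)$. For small $\epsilon>0$, our vector equals $\sum p_j\mathbf k(-s_j)$ with $p_j\ge0$ and $\sum p_j=O(\epsilon)$.

Choose $p_0$ so that $u(0,1)=G(y)$. Then $u\in\mathcal U$ for small $\epsilon$, and $v(\cdot,1)$ agrees with $V$ to fourth order at $0$. At the point $(0,1)$ we get $w=w_x=0$ and $w_{xx}=-\psi'''(y)\epsilon^4/2$. By (2), $w_c=2w_t=\psi'''(y)\epsilon^4/2$. Lemma 1 again gives a contradiction. Thus $\psi'''\equiv0$. □

REMARK. The admissible $G$ are the uniform, exponential and normal laws with their reflections and truncations, together with the laws whose log density is a convex quadratic on a bounded interval.

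**3. Limiting distribution of the critical bandwidth.** From now on $G$ is standard exponential, $K=\phi$, and the $X_i$ are i.i.d. with distribution $F$. Define

$$c_n^*=\inf\{c>0:\ \gamma_n(\cdot\,;c)\text{ is nondecreasing on }\mathbb R\}.$$

This is at most half the range of the sample, since $f_n$ is log-concave for larger $c$. By Lemma 2, $\gamma_n$ is nondecreasing exactly when $T_n(c)=0$. By Theorem 1, it is therefore nondecreasing for every $c>c_n^*$.

Let $F$ have support $[0,\infty)$ and a failure rate $\gamma$ which is continuous, positive and nondecreasing on $(0,\infty)$. Put

$$H=-\log(1-F),\qquad L=\log n,\qquad b_n=H^{-1}(L).$$

We assume one of two further conditions:

(B1) $\gamma(x)\to\lambda<\infty$ and $(\lambda x)^{-1}\log\{\lambda-\gamma(x)\}\to-a$ as $x\to\infty$, where $0<a\le\infty$ and $\log0=-\infty$;

(B2) $\gamma'$ is continuous and positive on $(0,\infty)$, $\gamma'(x)\ge x^C$ for small $x$, and $H^p\gamma'/\gamma^2$ is bounded away from $0$ and $\infty$ as $x\to\infty$, for some $p\ge1$.

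Exponential laws satisfy (B1) with $a=\infty$. The sum of two independent exponential variables with rates $\lambda<\lambda'$ satisfies it with $a=\lambda'/\lambda-1$. Weibull and gamma laws of shape greater than one satisfy (B2), with $p=1$ and $p=2$ respectively. For $0<\theta<\frac12$ set

$$\Lambda_n=L,\quad \kappa(\theta)=\frac{2\min(a,\theta)}{\{\theta+\min(a,\theta)\}^2}\quad\text{under (B1)};\qquad \Lambda_n=\log L,\quad\kappa(\theta)=\frac{2p}{\theta^2}\quad\text{under (B2)}.$$

In both cases $\kappa$ is continuous and strictly decreasing.

Let $N(V)=\#\{j:\Gamma_j<V\}$. The Poisson zeta function is given for $\frac12<s<1$ by

$$Z(s)=\lim_{V\to\infty}\Big\{\sum_{\Gamma_j<V}\Gamma_j^{-s}-\frac{V^{1-s}}{1-s}\Big\}=s\int_0^\infty\{N(V)-V\}V^{-s-1}dV .$$

By the law of the iterated logarithm, it is almost surely analytic there. Put $\Psi(0)=1$ and, for $0<\theta<\frac12$,

$$\Psi(\theta)=\theta\int_{-\infty}^\infty\{1-e^rN(e^{-r})\}e^{-\theta r}dr=-\frac{\theta}{1-\theta}\,Z(1-\theta).$$

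LEMMA 3. *With probability one, $Z$ has a largest zero $\rho$ in $(\frac12,1)$. With $\Theta=1-\rho$, the function $\Psi$ is positive on $[0,\Theta)$ and negative immediately to the right of $\Theta$. Moreover, $0<P(\rho<s)<1$ for $\frac12<s<1$.*

PROOF. The expression in braces in the definition of $\Psi$ equals $1$ for large $r$ and decays exponentially as $r\to-\infty$. Hence $\Psi(\theta)\to1$ as $\theta\downarrow0$, and $Z<0$ near $1$.

Södergren (2013, Corollaries 1.5 and 1.7) proved that $P\{Z<0\text{ on }[s,1)\}$ lies strictly between $0$ and $1$, and tends to $0$ as $s\downarrow\frac12$. (His process at the point $s/2$ is $2^{1-s}Z(s)$.) This gives the existence of $\rho$ and the last assertion.

It remains to show that the zeros are simple. The function $Y(s)=Z(s)-\Gamma_1^{-s}$ depends only on $\Gamma_2,\Gamma_3,\dots$, and given these, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. A multiple zero of $Z$ would make $\log\Gamma_1$ a critical value of $-s^{-1}\log\{-Y(s)\}$ on the set $\{Y<0\}$. The critical values form a null set. □

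Our method is to split $\gamma_n'$ into a deterministic part, which is nonnegative, and a random part which is governed by $Z$ near the upper extreme of the sample.

Realize the order statistics by $1-F(X_{(n+1-j)})=\Gamma_j/\Gamma_{n+1}$, $1\le j\le n$. This gives the correct distribution for each $n$. Fix a realization of $(\Gamma_j)$ for which Lemma 3 and the law of the iterated logarithm hold. Constants may depend on this realization.

Next replace $x$ by $\gamma(b_n)(x-b_n)$ and $c$ by $\gamma(b_n)c$. The functions $\gamma$ and $H$ keep their original meaning, while $F$, the data and the estimators are taken on the new scale. Then $n\{1-F(r)\}=e^{-\ell(r)}$, where

$$\ell(r)=H\big(b_n+r/\gamma(b_n)\big)-L .$$

The function $\ell$ is convex, with $\ell(0)=0$ and $\ell'(0)=1$. It equals $-L$ for $r\le-r_n$, where $r_n=b_n\gamma(b_n)\ge L$. Put $\delta(r)=\ell(r)-r\ge0$. On the new scale we always take

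$$c^2=k\Lambda_n\ \ \text{with }k>0\text{ fixed},\qquad\text{and we write}\quad y=x-c^2 .$$

Let $F_n$ be the empirical distribution function. With $V=e^{-\ell(r)}\le n$, define

$$D(r)=1-\frac{1-F_n(r)}{1-F(r)}=1-\frac{N(V\Gamma_{n+1}/n)}{V}.$$

Let $0<\tau<\frac12$. We have $|N(V)-V|\le CV^{1-\tau}$ for $V\ge1$, and $|\Gamma_{n+1}/n-1|\le Cn^{-\tau}$. Consequently, uniformly in $n$ and $r$,

$$|D(r)|\le C\min\{1,e^{\tau\ell(r)}\},\qquad |D(r)|e^{-\delta(r)}\le C\min\{1,e^{\tau r}\}.\tag{3}$$

Also $1-D\ge\eta$ to the left of the largest observation $r^*$, and $1-D=0$ to its right.

Let $\pi_x$ be the probability measure with density proportional to $e^{-\ell(r)}\phi_c(r-x)$, or equivalently to $e^{-\delta(r)}\phi_c(r-y)$. Write $\langle\cdot\rangle$, $\bar r$ and $\sigma^2$ for its expectation, mean and variance. Since $1-\hat F_n=(1-F_n)*\phi_c$, we have $1-\hat F_n=S(1-d)$, where $S=(1-F)*\phi_c$ and $d(x)=\langle D\rangle$. Thus

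$$\gamma_n'=A+\frac{d''}{1-d}+\Big(\frac{d'}{1-d}\Big)^2,\tag{4}$$

where $A=-(\log S)''$. Differentiation under the integral gives

$$A=\frac{c^2-\sigma^2}{c^4},\qquad d'=\frac{\langle D\,(r-\bar r)\rangle}{c^2},\qquad d''=\frac{\langle D\,\{(r-\bar r)^2-\sigma^2\}\rangle}{c^4}.\tag{5}$$

Integration by parts shows that $A=c^{-2}\operatorname{Cov}_{\pi_x}(r,\ell'(r))$. Since $\ell'$ is nondecreasing, $A\ge0$ and $\sigma\le c$. Writing the covariance in terms of two independent copies, we also obtain

$$A\ge c^{-2}\,\pi_x(I)\,\pi_x(I')\,\big(\inf\nolimits_{I'}\ell'-\sup\nolimits_I\ell'\big)\tag{6}$$

whenever the interval $I'$ lies at least one unit to the right of the interval $I$.

The distance of $\pi_x$ from a normal law is measured by

$$\varepsilon(y)=\int\min\{1,\delta(r)\}\{1+(r-y)^2\}\phi_c(r-y)\,dr .$$

If $\varepsilon(y)\to0$, then, writing $\varepsilon$ for $\varepsilon(y)$,

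$$\int e^{-\delta(r)}\phi_c(r-y)\,dr=1+O(\varepsilon),\quad \bar r=y+O(\varepsilon),\quad \sigma^2=c^2\{1+O(\varepsilon)\},\quad A=O(\varepsilon).\tag{7}$$

Under (B1) we also need the convex increasing function

$$J(h)=\min_{0\le t\le h}\Big\{at+\frac{(h-t)^2}{2c^2}\Big\}=\begin{cases}h^2/2c^2,&0\le h\le ac^2,\\ ah-a^2c^2/2,&h> ac^2.\end{cases}$$

When $a=\infty$, only the first line applies.

LEMMA 4. *For each fixed $T$, $\delta\to0$ uniformly on $[-Tc,Tc]$. The following bounds hold uniformly in the stated ranges.*

(i) *Under (B1), $\delta$ is bounded on $[-r_n-2,c]$. For $-L\le y\le0$,*
$$\varepsilon(y)\le e^{-J(y+L)+o(L)}\qquad\text{and}\qquad A\ge e^{-J(y+L)-o(L)}.$$
*For $y<-L$ and $x\ge-r_n$, we have $A\ge e^{-o(L)}$.*

(ii) *Under (B2), $\delta$ is bounded on $[-L^{1/4},c]$, and $\varepsilon(y)\le L^{-p+o(1)}$ for $-c^2\le y\le0$. Further, $A\ge L^{-p-o(1)}$ for $-L^{1/4}\le y\le0$, and $A\ge L^{-C}$ for $y\le0$ and $x\ge-r_n$.*

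PROOF. *Bounds for $\delta$ and $\varepsilon$.* Under (B1), $\lambda-\gamma(s)\le Ce^{-a'\lambda s}$ for each $0<a'<a$. Hence $H(s)=\lambda s+O(1)$ for $s\ge0$, and $r_n=L+O(1)$. In particular $\delta(-r_n-2)=O(1)$. Integrating $\ell'-1$ from $0$ gives

$$\delta(r)\le C|r|\exp\big[-a'\min\{(r+L)_+,L\}\big]\qquad(r\in\mathbb R).$$

This bound and convexity prove the claims about $\delta$. In the integral $\varepsilon(y)$, the range $|r-y|>L^2$ is negligible. On the remaining range the integrand is at most $L^Ce^{-J(y+L)}$, with $a'$ in place of $a$ in $J$. Letting $a'\uparrow a$ gives the bound for $\varepsilon$.

Under (B2), note that $\gamma'/\gamma^2=d\log\gamma/dH$. Since $p\ge1$, it follows that $\gamma(b_n)\le L^C$, and that $\gamma$ is comparable to $\gamma(b_n)$ where $|H-L|\le L/2$. Hence $\ell''$ is comparable to $L^{-p}$ on an interval $|r|\le\eta L$, and there $\delta(r)\le CL^{-p}r^2$. This proves the claims about $\delta$ and $\varepsilon$. The assumptions on $\gamma'$ also give $\ell''\ge L^{-C}$ on $[-r_n+1,2]$.

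*Bound for $A$ under (B1) when $-L\le y\le0$.* Put $h=y+L$ and $I'=[y+1,y+2]$. On $[-r_n-2,2]$ the density of $\pi_x$ is at least $\eta\,\phi_c(r-y)$.

If $h\le ac^2$, use (6) with $I=[-r_n-2,-r_n-1]$. Here $\ell'=0$ on $I$, $\ell'\ge\eta$ on $I'$, and $\pi_x(I)\ge\exp\{-h^2/2c^2-o(L)\}$.

If $h>ac^2$, so that $a<\infty$, use $I=[y-ac^2-1,\,y-ac^2]$. Then $\pi_x(I)\ge\exp\{-a^2c^2/2-o(L)\}$. By (B1), the increment of $\ell'$ in (6) is

$$e^{-a(h-ac^2)+o(L)}-e^{-ah+o(L)}=e^{-a(h-ac^2)+o(L)} .$$

In both cases $A\ge e^{-J(h)-o(L)}$.

*The remaining bounds for $A$.* Let $y\le0$ and $x\ge-r_n$. The log density of $\pi_x$ has derivative $(x-r)/c^2-\ell'(r)$. Its mode $r_x$ therefore satisfies $\max(y,-r_n)\le r_x\le0$ and $0\le x-r_x\le c^2$.

The density is at most its maximum times $e^{-(r-r_x)^2/2c^2}$, so the maximum is at least $1/(c\sqrt{2\pi})$. For large $n$ we have $0\le\ell'\le2$ on $(-\infty,3]$, so the log density is $3$-Lipschitz on $[r_x-c^2,r_x+3]$. On that interval the density is thus at least

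$$e^{-3|r-r_x|}/(c\sqrt{2\pi}).$$

Under (B1) with $y<-L$, either $r_x=-r_n$ or

$$r_x+L\le r_x-y=c^2\{1-\ell'(r_x)\}\le Cc^2e^{-a'(r_x+r_n)} .$$

Hence $r_x+r_n=O(\log L)$. Taking $I=[-r_n-2,-r_n-1]$ and $I'=[r_x+1,r_x+2]$ in (6) gives $A\ge e^{-o(L)}$.

Under (B2), take $I=[r_x-1,r_x]$ and $I'=[r_x+2,r_x+3]$. Then $A\ge\eta c^{-4}\min_{[r_x+1,r_x+2]}\ell''$, and the two bounds for $\ell''$ complete the proof. □

LEMMA 5. *Let $x$, and hence $y$, depend on $n$.*

(i) *If $y/c\to z\in(-\infty,\infty]$, then $\gamma_n'(x)>0$ for large $n$.*

(ii) *If $y=-\theta_nc^2$, where $\theta_nc\to\infty$ and $\theta_n\to\theta\in[0,\frac12)$, and if $\varepsilon(y)\to0$, then*

$$\gamma_n'(x)=A+\theta_n\phi_c(y)\{\Psi(\theta)+o(1)\}.\tag{8}$$

*Both statements also hold along subsequences.*

PROOF. (i) As in (5), $\gamma_n'=(c^2-\sigma_*^2)/c^4$. Here $\sigma_*^2$ is the variance of the density proportional to $W(r)\phi_c(r-y)$, with $W=(1-D)e^{-\delta}$. By (3) and Lemma 4, $r^*=O(1)$ and $W\le C$. Also $W\ge\eta$ on $[r^*-c,r^*)$, $W=0$ beyond $r^*$, and $W(ct)\to1$ for each $t<0$.

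If $z$ is finite, dominated convergence shows that $\sigma_*^2/c^2$ tends to the variance of an $N(z,1)$ variable conditioned to be negative. This variance is less than $1$.

If $z=\infty$, put $\nu=(y-r^*)/c^2$, so that $\nu c\to\infty$. Bounding the variance by the second moment about $r^*$, we get

$$\sigma_*^2\le C\int_0^\infty t^2e^{-\nu t}dt\Big/\int_0^ce^{-\nu t}dt=O(\nu^{-2})=o(c^2).$$

(ii) We have $\phi_c(r-y)=\phi_c(y)\exp(-\theta_nr-r^2/2c^2)$. Substitute $r=t/\theta_n$ in (5) and use (7). This gives

$$\frac{d''}{\theta_n\phi_c(y)}=\{1+o(1)\}\int D(t/\theta_n)\,e^{-\delta(t/\theta_n)}\exp\Big(-t-\frac{t^2}{2\theta_n^2c^2}\Big)Q_n(t)\,dt,$$

where

$$Q_n(t)=\frac{(t/\theta_n-\bar r)^2-\sigma^2}{\theta_n^2c^4}.$$

By (7), $Q_n(t)\to1$ and $|Q_n(t)|\le C(1+t^2)$. By (3) with $\theta<\tau<\frac12$, the integrand is dominated by $C(1+t^2)e^{-\eta|t|}$. Also $\delta(t/\theta_n)\to0$, since $1/\theta_n=o(c)$.

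If $\theta>0$, then $D(t/\theta_n)\to1-e^{t/\theta}N(e^{-t/\theta})$ for almost every $t$. If $\theta=0$, then $D(t/\theta_n)$ tends to $1$ for $t>0$ and to $0$ for $t<0$. In either case the integral tends to $\Psi(\theta)$.

The same substitution gives $d=O(\phi_c(y)/\theta_n)$ and $d'=O(\phi_c(y))$. Since $\phi_c(y)/\theta_n=\phi(\theta_nc)/(\theta_nc)\to0$, formula (8) follows from (4). □

In the statement of the theorem, $c_n^*$ is on the original scale.

THEOREM 2. *Let $G$ be exponential and $K=\phi$. Let $F$ have support $[0,\infty)$ and a failure rate which is continuous, positive and nondecreasing on $(0,\infty)$. Put $\Theta=1-\rho$.*

(i) *Under (B1),*
$$\frac{(\lambda c_n^*)^2}{\log n}\ \xrightarrow{d}\ \frac{2\min(a,\Theta)}{\{\Theta+\min(a,\Theta)\}^2}.$$
*If $a\ge\frac12$, and in particular if $F$ is exponential, the limit is $1/(2\Theta)$.*

(ii) *Under (B2),*
$$\frac{\{\gamma(b_n)c_n^*\}^2}{\log\log n}\ \xrightarrow{d}\ \frac{2p}{\Theta^2}.$$

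*All these limits are nondegenerate.*

PROOF. We show that, for our fixed realization and on the new scale, $(c_n^*)^2/\Lambda_n\to\kappa(\Theta)$. This suffices, because $\gamma(b_n)\to\lambda$ under (B1). Nondegeneracy follows from Lemma 3 and the strict monotonicity of $\kappa$.

Under (B1), for $\theta k<1$, define $\Delta$ by

$$\tfrac12\theta^2c^2-J(L-\theta c^2)=L\,\Delta(\theta,k).$$

It does not depend on $n$, and it is strictly increasing in $k$. Direct substitution, in the two cases $\theta\le a$ and $\theta>a$, shows that it vanishes at $k=\kappa(\theta)$. Note also that $\theta\kappa(\theta)\le\frac12$ under (B1).

*Lower bound.* Let $k<\kappa(\Theta)$. By Lemma 3 we can choose $\theta\in(\Theta,\frac12)$ with $\Psi(\theta)<0$ and $k<\kappa(\theta)$. Take $y=-\theta c^2$, so that $\phi_c(y)=e^{-\theta^2c^2/2}/(c\sqrt{2\pi})$.

Lemma 4 gives $\varepsilon(y)=o(\phi_c(y))$. Under (B1) this is because $\Delta(\theta,k)<0$, and under (B2) it is because $k\theta^2/2<p$. By (7) and (8), $\gamma_n'(x)<0$ for large $n$. By Theorem 1, $\gamma_n$ is not nondecreasing at any smaller bandwidth either. Thus $c_n^*\ge c$.

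*Upper bound.* Let $k>\kappa(\Theta)$. Under (B1) we may take $k$ so near $\kappa(\Theta)$ that $k\Theta<1$. Choose $0<\tau<\Theta$ with $k>\kappa(\tau)$. We show that $\gamma_n'>0$ on the whole line for large $n$, considering three regions.

(a) $x\le-r_n$. All the observations lie to the right of $x$. Hence $f_n'(x)>0$, and so $\gamma_n'(x)>0$.

(b) $y\ge-\tau c^2$. Suppose that $\gamma_n'(x)\le0$ at some such point for infinitely many $n$. Pass to a subsequence along which $y/c\to z\in[-\infty,\infty]$. Lemma 5(i) excludes $z>-\infty$.

If $z=-\infty$, we may assume that $-y/c^2\to\theta\in[0,\tau]$. Then $\varepsilon(y)\to0$ by Lemma 4. Since $A\ge0$ and $\Psi(\theta)>0$, formula (8) gives a contradiction.

(c) $x\ge-r_n$ and $y\le-\tau c^2$. Put $B(x)=\langle e^{\tau\ell}\rangle$. The measure $\pi_x$ is log-concave with $\sigma\le c$, so its $j$th absolute central moment is at most $C_jc^j$. By (3), (5) and Hölder's inequality,

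$$|d|+|d''|\le C_qB^q\qquad\text{for each }0<q<1 .$$

In view of (4), it is enough to show that $B\to0$ and $B^q=o(A)$ uniformly, for some $q<1$.

Let $y_0=-L$ under (B1), and $y_0=-L^{1/4}$ under (B2). For $y_0\le y\le0$, the function $\delta$ is bounded on $[y,y+c]$. Hence $\int e^{-\delta(r)}\phi_c(r-y)\,dr\ge\eta$. Since $\tau\ell-\delta\le\tau r$, we obtain

$$B\le C\exp(\tau y+\tfrac12\tau^2c^2)\qquad(y_0\le y\le0).\tag{9}$$

The family $\pi_x$ has monotone likelihood ratio, so $B$ is nondecreasing in $x$. Thus for $y<y_0$, $B$ is bounded by the right side of (9) at $y_0$.

Under (B1), the function $y\mapsto\tau y+\frac12\tau^2c^2+J(y+L)$ is convex. It equals $-L\Delta(\tau,k)$ at $y=-\tau c^2$, and $-\tau L(1-\tau k/2)$ at $y=-L$. Both values are at most $-\eta L$. Therefore

$$B\le Ce^{-J(y+L)-\eta L}\qquad(-L\le y\le-\tau c^2).$$

Since $0\le J\le L/2k$ in this range, Lemma 4(i) gives $B^q=o(A)$ for $q$ near $1$. For $y<-L$ we have $B\le Ce^{-\eta L}$ and $A\ge e^{-o(L)}$.

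Under (B2), for $y_0\le y\le-\tau c^2$ we have $B\le CL^{-k\tau^2/2}$ and $A\ge L^{-p-o(1)}$, where $k\tau^2/2>p$. For $y<y_0$ we have $B\le C\exp(-\eta L^{1/4})$ and $A\ge L^{-C}$. Again $B^q=o(A)$ for $q$ near $1$.

Thus $c_n^*\le c$ for large $n$. Letting $k$ tend to $\kappa(\Theta)$ from each side completes the proof. □

COROLLARY 1. *Under the conditions of Theorem 2, let the bandwidths satisfy $c_n=O(n^{-\epsilon})$ for some $\epsilon>0$. Then the probability that $\gamma_n(\cdot\,;c_n)$ is nondecreasing on $\mathbb R$ tends to $0$. If $\gamma$ is bounded, the same holds for every bounded sequence $c_n$.*

PROOF. We have $\gamma(b_n)\le L^C$ and $\kappa(\Theta)>0$. So Theorem 2 gives $P(c_n^*>L^{-C})\to1$, and it gives $c_n^*\to\infty$ in probability when $\gamma$ is bounded. □

REMARKS. (1) The corollary covers the bandwidths with $nc_n^5\to0$, under which Cheng (1979) derives asymptotic normality.

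(2) For the Weibull law $1-F(x)=\exp(-x^\beta)$ with $\beta>1$, Theorem 2(ii) reads

$$\frac{\beta(\log n)^{1-1/\beta}\,c_n^*}{\sqrt{2\log\log n}}\ \xrightarrow{d}\ \frac1{1-\rho}.$$

For the gamma law, $\gamma(b_n)\to1$ and $p=2$, which gives the limit stated in Section 1.

(3) Part (i) contains a transition. If the failure rate approaches its limit at an exponential rate with $a\ge\frac12$, then $c_n^*$ has the same limit law as for exponential data. For $a<\frac12$ the limit law depends on $a$.

(4) The decrease of $\gamma_n$ exhibited in the lower bound lies to the right of the largest observation. Theorem 2 thus concerns whether $\hat F_n$ is an IFR distribution. It does not give the critical bandwidth for monotonicity on a fixed compact interval.
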